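# Near-Optimal Dropout Methods for Bilevel Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Li and Huang model dropout in bilevel training by averaging both levels over Bernoulli masks. Their main theorem states a rate of order $\ln T/\sqrt T$, divided by the product of the smallest keep rates of the two levels. We determine the complexity of this model up to logarithmic factors, jointly in the accuracy $\epsilon$, the initial gap $\Delta$ and the smallest keep rate $p$. For small $\epsilon$ it is
$$\widetilde\Theta\Big(\big(\Delta+\sqrt{(1-p)/p}\;\Delta^2\big)\,\epsilon^{-4}\Big).$$
The upper bound has no logarithm of $1/\epsilon$, allows a different keep rate for every coordinate, and does not deteriorate as the upper-level keep rates tend to zero. The lower bound holds for randomized algorithms, and its $\Delta^2$ term persists with exact derivatives of all orders. Thus the masks alone raise the cost of bilevel training from $\epsilon^{-2}$ to $\epsilon^{-4}$, and the $\epsilon^{-3}$ rates of variance-reduced bilevel methods are unattainable under dropout.

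## 1 Introduction

Data cleaning and meta-learning are naturally posed as two nested problems. An upper-level variable $\lambda$ holds sample weights or shared layers. A lower-level variable $w$ holds the weights trained for that $\lambda$. Such models can overfit, and Yu, Li and Huang (2024) proposed to regularize them by dropout (Srivastava et al., 2014). For a validation loss $F$ and a training loss $G$, their model is
$$\min_{\lambda\in\mathbb R^{n_\lambda}}\tilde F(\lambda):=\mathbb E\,F(m_\lambda\lambda,m_ww(\lambda)),\qquad w(\lambda)=\arg\min_{w\in\mathbb R^{n_w}}\mathbb E\,G(m_\lambda\lambda,m_ww),\tag{1}$$
where $m_\lambda,m_w$ are random diagonal $0/1$ matrices. The goal is a point with $\mathbb E\|\nabla\tilde F(\lambda)\|^2\le\epsilon^2$.

Let $\underline p_\lambda,\underline p_w$ be the smallest keep rates. Theorem 2 of Yu et al. states, for $T$ steps of a single-loop method, a rate whose worst case over the other keep rates is
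$$O\Big(\frac{I_0+\ln T}{\underline p_\lambda\,\underline p_w\sqrt T}\Big),\tag{2}$$
where $I_0$ collects the initial errors. Any improvement of (2) has to address two issues.

The first is the measure of progress. The bound (2) is stated for $\mathbb E\|\nabla F_M(\lambda)\|^2$, where $F_M(\lambda)=F(m_\lambda\lambda,m_ww(\lambda))$, as a way to control $\|\nabla\tilde F\|^2$. This larger quantity need not tend to zero. Take scalar variables, $F=\sin(\lambda+\pi w/2)$ and $G=(w-1)^2/2$, with keep rates $1$ for $\lambda$ and $1/2$ for $w$. Then $F_M$ is $\sin\lambda$ or $\cos\lambda$ with equal probability, so $\mathbb E|\nabla F_M(\lambda)|^2=1/2$ for all $\lambda$. We therefore bound $\nabla\tilde F$ directly.

The second is that mask noise is unbounded. For $G=(w-\lambda)^2/2$, with keep rates $1/2$ for $\lambda$ and $1$ for $w$, the lower-level gradient has variance $\lambda^2/4$. The proof of (2) and the standard theory of stochastic bilevel optimization both treat this variance as bounded. We show that its growth changes the complexity.

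This paper makes the following contributions.

- **Structure.** The smoothness constant of $\tilde F$ is bounded independently of the keep rates, although the lower-level strong convexity modulus can vanish with them (Proposition 1). The variance growth along the solution path does not blow up at small keep rates either (Lemma 1).
- **Upper bound.** Suppose the lower-level keep rates are at least $p$ and all drop probabilities are at most $q$. With $\Lambda=\min\{1/p,\ 1+\ln n_\lambda\}$, a new method needs
$$O\Big(\frac{\Lambda\Delta+\sqrt{q/p}\,\Delta^2}{\epsilon^4}+\frac{\Delta}{p\,\epsilon^3}\Big)$$
oracle calls (Theorem 1). For a common keep rate $p$, the leading factor is $\widetilde O(p^{-1/2})$, against $p^{-4}$ from (2).
- **Lower bound.** Every algorithm needs $\Omega\big(\sqrt{(1-p)/p}\,\Delta^2\epsilon^{-4}/\sqrt{\ln(1/\epsilon)}\big)$ calls, even without data noise (Theorem 2).

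### 1.1 Related work

For single-level problems, convergence under random masks was studied by Senen-Cerda and Sanders (2020) and Demidovich et al. (2023). Zhang et al. (2026) restrict bilevel updates to random subspaces. Their randomization leaves the objective unchanged, so it does not cover (1).

With exact derivatives, nonconvex–strongly-convex bilevel problems can be solved in $O(\epsilon^{-2})$ calls (Ghadimi and Wang, 2018, up to logarithms; Ji et al., 2021). With bounded-variance gradients and Hessian-vector products, $O(\epsilon^{-4})$ calls suffice (Dagréou et al., 2022; Chen et al., 2024). Mean-square smoothness reduces this to $O(\epsilon^{-3})$ (Chu et al., 2024). Recent stochastic lower bounds concern the condition number or first-order oracles, again under bounded variance (Chen et al., 2026; Gu et al., 2026).

Besides Yu et al., the closest work is Fazla et al. (2026). For single-level, mean-square smooth problems whose variance grows quadratically with distance, they prove a lower bound of order $\Delta^2\epsilon^{-4}$ and attain the rate $\epsilon^{-4}$. The idea of forcing an algorithm to travel a distance $\Delta/\epsilon$ into a noisy region is theirs. Their lower bound is free to design the oracle noise. In ours, the only randomness is the prescribed Bernoulli mask, and the algorithm sees it.

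Our algorithm uses the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018), in the Hessian-vector form of Arjevani et al. (2020). It also uses the averaging identity of Polyak and Juditsky (1992). Hiding a chain of directions in high dimension follows Carmon et al. (2020) and Arjevani et al. (2023); the latter also use smooth indicators of progress along the chain.

## 2 Preliminaries

Norms are Euclidean for vectors and operator norms for matrices and higher derivatives. We write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$ and $W=(\lambda,w)$. Subscripts $\lambda,w,y$ on a vector denote its blocks, and $\partial_j=\partial/\partial w_j$.

### 2.1 Dropout

The mask $M=\operatorname{diag}(m_\lambda,m_w)$ has independent Bernoulli entries. The $j$th entry of $m_w$ is $m_j$, and its mean $p_j$ is its *keep rate*. We fix $p\in(0,1]$ and $q\in[0,1]$ such that every $p_j\ge p$ and every diagonal entry of $M$ is zero with probability at most $q$.

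A *call* at $(W,u)$ draws a fresh mask $M$ and, independently, fresh data $\eta,\xi$. It returns
$$M,\qquad\nabla F(MW;\eta),\qquad\nabla_wG(MW;\xi),\qquad\nabla^2G(MW;\xi)Mu .$$

## 3 Dropout in Bilevel Problems

We rescale the lower-level variable. Put
$$P=\operatorname{diag}(p_j),\quad y=P^{1/2}w,\quad z=(\lambda,y),\quad B=m_wP^{-1/2},\quad S=\operatorname{diag}(m_\lambda,B),$$
so that $Sz=MW$. Let $f(z)=\mathbb EF(Sz)$, $g(z)=\mathbb EG(Sz)$ and $y^*(\lambda)=P^{1/2}w(\lambda)$. Then $y^*(\lambda)$ minimizes $g(\lambda,\cdot)$, and $\tilde F(\lambda)=f(\lambda,y^*(\lambda))$. Define the residual
$$R(z,v)=\nabla f(z)-\nabla^2g(z)(0,v).$$

Each of the following estimators costs one call:
$$\hat g(z)=B\nabla_wG(Sz;\xi),\qquad \hat H(z,u)=B\,[\nabla^2G(Sz;\xi)Su]_w,$$
$$\hat R(z,v)=S\big(\nabla F(Sz;\eta)-\nabla^2G(Sz;\xi)(0,Bv)\big).$$
They estimate $\nabla_yg(z)$, $[\nabla^2g(z)u]_y$ and $R(z,v)$, respectively.

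---

**Algorithm 1** Rescaled dropout bilevel method

Input: $z^0$, step sizes $\alpha,\gamma$, and integers $K,\tau,b,\ell$. For $k=0,\dots,K-1$:

1. If $\tau$ divides $k$, let $e^k$ be the mean of $\tau b$ independent copies of $\hat g(z^k)$.
2. Otherwise put $u=z^k-z^{k-1}$. Let $e^k$ be $e^{k-1}$ plus the mean of $b$ independent copies of $\hat H(z^{k-1}+Uu,u)$, each with its own $U$ uniform on $[0,1]$.
3. Set $v_0=0$. For $i=0,\dots,\ell-1$, draw $\hat R^i=\hat R(z^k,v_i)$ and set $v_{i+1}=v_i+\gamma\hat R^i_y$. Put $d^k=\frac1\ell\sum_i\hat R^i_\lambda$.
4. Set $\lambda^{k+1}=\lambda^k-\alpha d^k$ and $y^{k+1}=y^k-e^k/L$.

Output one of $\lambda^0,\dots,\lambda^{K-1}$, chosen uniformly.

---

## 4 Analysis of Algorithm 1

A single constant $L$ bounds all regularity, noise and initialization parameters except the gap.

**Assumption 1.** $\nabla F$ is $L$-Lipschitz. For all $W$, $\|\nabla_wF(W)\|\le L$ and $\operatorname{Var}(m_\lambda\nabla_\lambda F(MW))\le L^2$.

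**Assumption 2.** $\nabla G$ and $\nabla^2G$ are $L$-Lipschitz, and each $G(\lambda,\cdot)$ is $\mu$-strongly convex.

**Assumption 3.** For fixed $W,u$, the estimators $\nabla F(W;\eta)$, $\nabla_wG(W;\xi)$ and $\nabla^2G(W;\xi)u$ are unbiased. Their variances are at most $L^2$, $L^2$ and $L^2\|u\|^2$.

**Assumption 4.** $\|W^0\|\le L$, $\|\nabla_wG(W^0)\|\le L$, and $\tilde F(\lambda^0)-\inf\tilde F\le\Delta$, where $\Delta\ge1$.

The last two conditions of Assumption 1 hold when $F$ is $L$-Lipschitz, as Yu et al. assume. We make explicit the joint smoothness of $F$ and the second-moment bound on the Hessian noise, both of which their proof uses. Assumption 4 bounds quantities that enter their $I_0$. We assume no bound on the mask noise of $\nabla_wG$ or on the iterates.

Below, $C$ denotes constants that depend only on $L$ and $\mu$. Put $\kappa=L/\mu$, $c_0=\kappa(1+\kappa)$ and
$$H=\nabla^2_{yy}g,\qquad v^*=H^{-1}\nabla_yf,\qquad J=-H^{-1}\nabla^2_{y\lambda}g,\qquad h=\nabla_\lambda f+J^\top\nabla_yf.$$
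These are functions of $z$. Let $J_j^\top$ be the $j$th row of $J\in\mathbb R^{n_w\times n_\lambda}$.

**Proposition 1.** *Under Assumptions 1 and 2:*

1. *$\nabla f$ and $\nabla g$ are $L$-Lipschitz, and $\mu I\preceq H\preceq LI$.*
2. *$\|v^*\|,\|J\|\le\kappa$, and $|v^*_j|,\|J_j\|\le c_0\sqrt{p_j}$ for every $j$.*
3. *$y^*$ is $\kappa$-Lipschitz, $\nabla\tilde F(\lambda)=h(\lambda,y^*(\lambda))$, and $h$ and $\nabla\tilde F$ are $C$-Lipschitz.*

**Remark 1.** The direct bound on the Lipschitz constant of $\nabla^2g$ is $L/\sqrt p$, so rescaling alone does not give part 3. We also need part 2, which says that $v^*$ and $J$ cannot concentrate on rarely kept coordinates.

The next lemma controls the lower-level noise.

**Lemma 1.** *Under Assumptions 1–4, $\|y^*(\lambda)\|\le\|w(\lambda)\|\le C(1+\|\lambda\|)$, and*
$$\operatorname{Var}\hat g(z)\le C\Big(q\|\lambda-\lambda^0\|^2+\frac{1+\|y-y^*(\lambda)\|^2}{p}\Big),\qquad\mathbb E\|\hat H(z,u)\|^2\le\frac{2L^2}{p}\|u\|^2 .$$

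The noise in step 3 can have variance of order $1/p$. Only an amount of order $\Lambda=\min\{1/p,\ 1+\ln n_\lambda\}$ reaches the hypergradient.

**Lemma 2.** *Under Assumptions 1–3, with $\gamma=p\mu/(8L^2)$,*
$$\mathbb E\big[\|d^k-h(z^k)\|^2\mid z^k\big]\le C\Big(\frac\Lambda\ell+\frac1{p^2\ell^2}\Big).$$

**Theorem 1.** *Suppose Assumptions 1–4 hold. There are $\alpha,c\in(0,1]$ and $C_1\ge1$, depending only on $L,\mu$, with the following property. For $\epsilon\in(0,1]$, put $\delta=c\epsilon$, $\gamma=p\mu/(8L^2)$ and*
$$K=\Big\lceil\frac\Delta{\delta^2}\Big\rceil,\quad\tau=\Big\lceil\sqrt{pq}\,K+\frac1\delta\Big\rceil,\quad b=\Big\lceil\frac{C_1\tau}p\Big\rceil,\quad\ell=\Big\lceil\frac\Lambda{\delta^2}+\frac1{p\delta}\Big\rceil .$$
*Then Algorithm 1 satisfies $\frac1K\sum_{k<K}\mathbb E\|\nabla\tilde F(\lambda^k)\|^2\le\epsilon^2$, and its number of calls is at most*
$$C\Big(\frac{\Lambda\Delta+\sqrt{q/p}\,\Delta^2}{\epsilon^4}+\frac{\Delta}{p\,\epsilon^3}\Big).\tag{3}$$

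**Remark 2.** For $\epsilon\le p$ the last term of (3) is dominated. In the form of (2), the rate after $N$ calls is then
$$O\Big(\frac{\sqrt{\Lambda\Delta}+(q/p)^{1/4}\Delta}{\sqrt N}\Big).$$
It contains neither $\ln N$ nor $1/\underline p_\lambda$. Since $\Lambda\le1/p$, the theorem also gives a dimension-free bound.

## 5 Optimality of Algorithm 1

We prove the lower bound for a stronger oracle. In an *exact call*, the algorithm first sees a fresh mask $M$. It then chooses any point $W$ with $MW=W$ and receives the exact values of $F$, $G$ and all their derivatives at $W$. In a *free call*, it may choose any $W$ at all, so it can design and reuse masks.

**Theorem 2.** *There are absolute constants $L_0,c>0$ with the following property. Let $p\in(0,1)$, $\Delta\ge1$ and $\epsilon\le c\min\{p(1-p),1/\Delta\}$. Consider a randomized algorithm that makes at most*
$$c\,\sqrt{\frac{1-p}{p}}\;\frac{\Delta^2}{\epsilon^4\sqrt{\ln(1/\epsilon)}}\tag{4}$$
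*exact calls, or at most $p$ times this many free calls. Then its output $\hat\lambda$ has $\mathbb E\|\nabla\tilde F(\hat\lambda)\|>\epsilon$ on some instance of (1) such that:*

- *Assumptions 1–4 hold with $L=L_0$, $\mu=1/2$ and $W^0=0$, and $F$ is $L_0$-Lipschitz;*
- *there is no data noise, $\lambda$ is not masked, and every coordinate of $w$ has keep rate $p$;*
- *the dimensions are polynomial in $1/\epsilon$.*

The hard instance first forces the weights to become large, so that different masks send them to well-separated points. Near each such point, $G$ stores random signs. To pass each link of a chain, the algorithm must estimate a mask average of these signs.

**Corollary 1.** *Fix $L\ge L_0$, $\mu\le1/2$ and a sufficiently large absolute constant $c_2$. Consider all instances that satisfy Assumptions 1–4, have all keep rates at least $p$, and have $n_\lambda\le\epsilon^{-c_2}$. Let $N^*$ be the least number of calls that guarantees $\mathbb E\|\nabla\tilde F\|^2\le\epsilon^2$ on this class. In the parameter range of Theorem 2,*
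$$c\Big(\Delta+\sqrt{\frac{1-p}{p\ln(1/\epsilon)}}\,\Delta^2\Big)\le\epsilon^4N^*\le C\Big(\min\Big\{\frac1p,\ln\frac1\epsilon\Big\}\Delta+\sqrt{\frac{1-p}p}\,\Delta^2\Big).$$

**Remark 3.** Fix any $p<1$. Even with exact derivatives and free calls, the complexity is $\Delta^2\epsilon^{-4}$ up to a factor $\sqrt{\ln(1/\epsilon)}$. Without dropout it is $O(\Delta\epsilon^{-2})$. The masked losses of the hard instance are uniformly smooth, so mean-square smoothness holds. Hence neither an $O(\epsilon^{-3})$ bound nor an $O(\Delta\epsilon^{-4})$ bound extends from the bounded-variance setting to (1).

## 6 Conclusion

The complexity of dropout bilevel training consists of the usual statistical cost $\Delta\epsilon^{-4}$ and a mask cost $\sqrt{(1-p)/p}\,\Delta^2\epsilon^{-4}$. Algorithm 1 attains both, up to the logarithmic factors displayed in Corollary 1. We have not closed those logarithmic gaps or optimized the dependence on $L$ and $\mu$.

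## A Proof of Proposition 1

For fixed $u,v$ and any random vector $\zeta$,
$$\mathbb E\|Su\|^2\le\|u\|^2,\quad\mathbb E\|Bv\|^2=\|v\|^2,\quad\|S\|^2\le\frac1p,\quad\|\mathbb E[S\zeta]\|^2\le\mathbb E\|\zeta\|^2.\tag{5}$$
The last inequality follows by applying Cauchy–Schwarz to $\mathbb E\langle Su,\zeta\rangle$. It also holds with $B$ in place of $S$.

**Part 1.** Apply (5) to $\nabla f=\mathbb E[S\nabla F(Sz)]$, to $\nabla g=\mathbb E[S\nabla G(Sz)]$, and to $H=\mathbb E[BQB]$, where $Q=\nabla^2_{ww}G(Sz)$.

**Part 2.** Suppose $Hu=\mathbb E[B\zeta]$ with $\|\zeta\|\le L$ surely. Then $\|u\|\le\kappa$ by (5). Let $u^{-j}$ be $u$ with its $j$th entry set to zero. The $j$th row of the equation, divided by $\sqrt{p_j}$, reads
$$\frac{u_j}{\sqrt{p_j}}\,\mathbb E[Q_{jj}\mid m_j=1]=\mathbb E\big[\zeta_j-(QBu^{-j})_j\mid m_j=1\big].$$
Here $Q_{jj}\ge\mu$, $\|Q\|\le L$, and $Bu^{-j}$ is independent of $m_j$. Thus $\mu|u_j|/\sqrt{p_j}\le L+L\kappa$, that is, $|u_j|\le c_0\sqrt{p_j}$.

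Apply this to $u=v^*$ with $\zeta=\nabla_wF(Sz)$. Then, for each unit vector $e$, apply it to $u=Je$ with $\zeta=-\nabla^2_{w\lambda}G(Sz)m_\lambda e$.

**Part 3.** By the implicit function theorem, the Jacobian of $y^*$ is $J(\lambda,y^*(\lambda))$. This gives the first two claims. It remains to show that $h$ is $C$-Lipschitz. The definition of $J$ gives
$$h(z)=R_\lambda(z,v)+J(z)^\top R_y(z,v)\qquad\text{for every }v.\tag{6}$$

Fix $z,z'$ and take $v=v^*(z')$. Each coordinate contributes at most $c_0^2$ to $\|Bv\|^2$. By independence, $\mathbb E[S_{ii}^2\|Bv\|^2]\le\kappa^2+c_0^2\le2c_0^2$ for all $i$. Hence, for any unit vector $u$, Cauchy–Schwarz and (5) give
$$\big|\langle u,(\nabla^2g(z)-\nabla^2g(z'))(0,v)\rangle\big|\le L\,\mathbb E\big[\|S(z-z')\|\,\|Su\|\,\|Bv\|\big]\le\sqrt2c_0L\|z-z'\|.$$
So $\|R(z,v)-R(z',v)\|\le C\|z-z'\|$. Since $R_y(z',v)=0$, (6) yields
$$h(z)-h(z')=[\,I\ \ J(z)^\top]\,\big(R(z,v)-R(z',v)\big),$$
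and the claim follows. ∎

## B Proof of Lemma 1

The bound on $\hat H$ follows from (5) and Assumptions 2 and 3.

**Growth of the solution.** Assumptions 2 and 4 give $\|\nabla_wG(W)\|\le C(1+\|W\|)$. By (5),
$$\|y^*(\lambda)\|\le\|\nabla_yg(\lambda,0)\|/\mu\le C(1+\|\lambda\|).$$

Write $w^*=w(\lambda)$ and $W^*=(\lambda,w^*)$. Let $M^{j,0},M^{j,1}$ be $M$ with $m_j$ set to $0$ or $1$. Optimality means $\mathbb E\,\partial_jG(M^{j,1}W^*)=0$. Strong convexity along coordinate $j$ gives
$$\big(\partial_jG(M^{j,1}W^*)-\partial_jG(M^{j,0}W^*)\big)w^*_j\ge\mu(w_j^*)^2.$$
Taking expectations, $\mu|w^*_j|\le\mathbb E|\partial_jG(M^{j,0}W^*)|$.

If $p_j\le1/2$, this implies $\mu^2(w^*_j)^2\le2\,\mathbb E(\partial_jG(MW^*))^2$. If $p_j>1/2$, then $(w^*_j)^2\le2(y^*_j)^2$. Summing over $j$ and using $\mathbb E\|MW^*\|^2\le\|\lambda\|^2+\|y^*\|^2$, we obtain
$$\|w^*\|^2\le2\|y^*\|^2+\frac2{\mu^2}\mathbb E\|\nabla_wG(MW^*)\|^2\le C(1+\|\lambda\|^2).$$

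**Variance.** The data contribute at most $L^2/p$ to $\operatorname{Var}\hat g(z)$. For the mask contribution, write
$$B\nabla_wG(MW)=B\nabla_wG(W)+B\zeta(M),\qquad\zeta(M)=\nabla_wG(MW)-\nabla_wG(W).$$
The first term has variance $\sum_j(1-p_j)(\partial_jG(W))^2\le Cq(1+\|W\|^2)$.

For the second, $\mathbb E\|\zeta(M)\|^2\le L^2q\|W\|^2$ and $|\zeta_j(M^{j,1})-\zeta_j(M)|\le L(1-m_j)|w_j|$. Therefore
$$\mathbb E\|B\zeta(M)\|^2=\sum_j\mathbb E\,\zeta_j(M^{j,1})^2\le4L^2q\|W\|^2.$$
Finally, use $\|w\|^2\le2\|w^*\|^2+2\|y-y^*\|^2/p$, $\|\lambda^0\|\le L$ and $q\le1\le1/p$. ∎

## C Proof of Lemma 2

Fix $z=z^k$ and $J=J(z)$. For fixed $v$, write $\hat R_y(z,v)=B\zeta$. Assumptions 1–3 give
$$\mathbb E[\|\zeta\|^2\mid M]\le4L^2(1+\|Bv\|^2),\qquad\operatorname{Var}\hat R_\lambda(z,v)\le4L^2(1+\|v\|^2).\tag{7}$$

**The iterates $v_i$.** By (5) and (7), $\mathbb E\|\hat R_y\|^2\le4L^2(1+\|v\|^2)/p$. Also
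$$2\langle v,R_y(z,v)\rangle\le2L\|v\|-2\mu\|v\|^2\le L^2/\mu-\mu\|v\|^2.$$
With $\gamma=p\mu/(8L^2)$ these give
$$\mathbb E\|v_{i+1}\|^2\le\Big(1-\frac{\gamma\mu}2\Big)\mathbb E\|v_i\|^2+\frac{\gamma\mu}2(2\kappa^2+1).$$
So $\mathbb E\|v_i\|^2\le2\kappa^2+1$ for all $i$.

**Error decomposition.** By (6), the vectors $\varepsilon_i=\hat R^i_\lambda+J^\top\hat R^i_y-h(z)$ are martingale differences. Since $\gamma\sum_i\hat R^i_y=v_\ell$,
$$d^k-h(z)=\frac1\ell\sum_{i<\ell}\varepsilon_i-\frac{J^\top v_\ell}{\gamma\ell}.$$
The last term has second moment at most $C/(p\ell)^2$. It remains to prove $\mathbb E\|\varepsilon_i\|^2\le C\Lambda$.

**The martingale differences.** We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1): independent positive semidefinite $n\times n$ matrices with $\|Y_j\|\le a$ satisfy
$$\mathbb E\Big\|\sum_jY_j\Big\|\le(e-1)\Big\|\sum_j\mathbb EY_j\Big\|+a\ln n.$$
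Take $Y_j=m_jJ_jJ_j^\top/p_j$. Then $\|\sum_jY_j\|=\|BJ\|^2$ and $\sum_j\mathbb EY_j=J^\top J$. Proposition 1 gives $\|Y_j\|\le c_0^2$. Together with $\|BJ\|^2\le\kappa^2/p$, this shows $\mathbb E\|BJ\|^2\le C\Lambda$.

Setting one $m_j$ to $1$ increases $\|BJ\|^2$ by at most $c_0^2$, so
$$\mathbb E\big[\|BJ\|^2\|Bv\|^2\big]=\sum_jv_j^2\,\mathbb E\big[\|BJ\|^2\mid m_j=1\big]\le C\Lambda\|v\|^2.$$
By (7), $\mathbb E\|J^\top B\zeta\|^2\le C\Lambda(1+\|v\|^2)$. Combine this with the second bound in (7) and the bound on $\mathbb E\|v_i\|^2$. ∎

## D Proof of Theorem 1

With all sums over $0\le k<K$, define
$$X=\sum\mathbb E\|\lambda^{k+1}-\lambda^k\|^2,\qquad Y=\sum\mathbb E\|y^k-y^*(\lambda^k)\|^2,$$
$$Z=\sum\mathbb E\|z^{k+1}-z^k\|^2,\qquad\mathcal E=\sum\mathbb E\|e^k-\nabla_yg(z^k)\|^2.$$
These are finite by Lemmas 1 and 2 and induction on $k$. Until we count calls, the constants $C$ do not depend on $\alpha$, $c$ or $C_1$.

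**Lower-level error.** An exact gradient step with step size $1/L$ contracts the distance to $y^*$ by the factor $1-1/\kappa$. Thus
$$\|y^{k+1}-y^*(\lambda^{k+1})\|\le\Big(1-\frac1\kappa\Big)\|y^k-y^*(\lambda^k)\|+\frac{\|e^k-\nabla_yg(z^k)\|}L+\kappa\|\lambda^{k+1}-\lambda^k\|.$$
Lemma 1 gives $\|y^0-y^*(\lambda^0)\|\le C$, so Minkowski's inequality yields $Y\le C(1+X+\mathcal E)$. Also $Z\le X+2Y+2\mathcal E/L^2$. Hence
$$Y+Z\le C(1+X+\mathcal E).\tag{8}$$

**Estimator error.** The increment in step 2 has conditional mean $\nabla_yg(z^k)-\nabla_yg(z^{k-1})$. Let $k'=\tau\lfloor k/\tau\rfloor$. Orthogonality of martingale differences and Lemma 1 give
$$\mathbb E\|e^k-\nabla_yg(z^k)\|^2\le\frac C{\tau b}\,\mathbb E\Big[q\|\lambda^{k'}-\lambda^0\|^2+\frac{1+\|y^{k'}-y^*(\lambda^{k'})\|^2}p\Big]+\frac{2L^2}{pb}\sum_{i=k'}^{k-1}\mathbb E\|z^{i+1}-z^i\|^2.$$
By Cauchy–Schwarz, $\mathbb E\|\lambda^{k'}-\lambda^0\|^2\le KX$. Each $k'$ and each $i$ occurs for at most $\tau$ values of $k$. Therefore
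$$\mathcal E\le C\,\frac{qK^2X+K/p}{\tau b}+\frac{C\tau}{pb}(Y+Z)\le C(X+K\delta^2)+\frac C{C_1}(Y+Z),$$
where we used $\tau b\ge\tau^2/p\ge qK^2+1/(p\delta^2)$. Insert this into (8) and choose $C_1$ large enough to absorb the last term. Then
$$Y\le C(1+X+K\delta^2).\tag{9}$$

**Descent.** Lemma 2, Proposition 1 and (9) imply
$$\sum\mathbb E\|d^k-\nabla\tilde F(\lambda^k)\|^2\le C(K\delta^2+Y)\le C(1+X+K\delta^2).$$
Take $\alpha$ at most half the inverse Lipschitz constant of $\nabla\tilde F$. Then
$$\tilde F(\lambda^{k+1})\le\tilde F(\lambda^k)-\frac\alpha2\|\nabla\tilde F(\lambda^k)\|^2-\frac\alpha4\|d^k\|^2+\frac\alpha2\|d^k-\nabla\tilde F(\lambda^k)\|^2.$$
Summing gives
$$\sum\mathbb E\|\nabla\tilde F(\lambda^k)\|^2+\frac X{2\alpha^2}\le\frac{2\Delta}\alpha+C(1+X+K\delta^2).$$
Decrease $\alpha$ until $1/(2\alpha^2)\ge C$, so that $X$ drops out. Since $1\le\Delta\le K\delta^2$, the average squared gradient is at most $(2/\alpha+2C)\delta^2$. This is at most $\epsilon^2$ for small $c$.

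**Cost.** There are at most $(2K+\tau)b+K\ell$ calls, and $\tau\le3K$. The total is
$$O\Big(\sqrt{q/p}\,K^2+\frac K{p\delta}+\frac{K\Lambda}{\delta^2}\Big),$$
which is (3). ∎

## E Proof of Theorem 2

In this appendix $C$ denotes absolute constants, and the notation is independent of Algorithm 1. A mask is a vector $m\in\{0,1\}^n$ with $|m|$ ones, and $\circ$ is the entrywise product.

### E.1 The instance

Let $c_1\in(0,1]$ be the small absolute constant fixed in Lemma 3. Put
$$q=1-p,\qquad\delta=4\epsilon,\qquad k=300\ln\frac1\epsilon,\qquad n=\Big\lceil\frac k{pq}\Big\rceil,\qquad T=\lceil\sqrt n\rceil,$$
$$A=\frac\Delta{44\delta},\qquad r=\frac A{\sqrt n},\qquad D=\frac{16r}\delta.$$
Let $\mathcal M=\{m:pn/2\le|m|\le2pn\}$ and $\pi=\mathbb P(m\in\mathcal M\mid m_1=1)$. Since $pn\ge k$ is large, Chebyshev's inequality gives $\pi\ge1/2$ and $\mathbb P(\mathcal M)\ge1/2$. Put
$$\beta=\frac{8\delta}{\pi c_1r},\qquad N_0=\Big\lfloor\frac1{64p\beta^2}\Big\rfloor,\qquad d=\Big\lceil\frac{40D^2T^2N_0}{\delta^2}\Big\rceil.$$

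The hypothesis on $\epsilon$ gives $n\le k/\epsilon$ and $1/(176\sqrt{k\epsilon})\le r\le\epsilon^{-2}$. For sufficiently small $c$, it follows that
$$1\le r\le D,\quad\beta\le\epsilon,\quad T\le\epsilon^{-1},\quad\frac kp\le N_0\le\epsilon^{-7},\quad\max\Big\{\delta\sqrt T,\frac\delta{\sqrt p}\Big\}\le4\sqrt\epsilon.\tag{10}$$

**Hidden data.** Independently for each *link* $t=1,\dots,T$, draw:

- a uniform unit vector $u_t\in\mathbb R^d$ and, independently, a uniform $\nu_t\in\{\pm1\}^n$;
- for each $m\in\mathcal M$, a *row* $s_{t,m}\in\{0,\pm1\}^n$ with the same support as $m$. Given $(u_t,\nu_t)$, all nonzero entries are independent, and entry $j$ has mean $\beta\nu_{t,j}$.

Set $s_{t,m}=0$ for $m\notin\mathcal M$, and define
$$\theta_{t,j}=\frac{c_1r}{\sqrt{pn}}\,\mathbb E_m[s_{t,m,j}\mid m_j=1],\qquad\bar\theta_t=\frac{8\delta}{\sqrt{pn}}\,\nu_t .$$
Then $\mathbb E[\theta_t\mid\nu_t]=\bar\theta_t$. Given $m_j=1$, each mask has probability at most $(1-pq)^{n-1}\le2e^{-k}$. Hence $\mathbb E\|\theta_t-\bar\theta_t\|^2\le2r^2e^{-k}/p$. By Markov's inequality and (10), the event
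$$\mathcal G=\{\|\theta_t-\bar\theta_t\|\le\delta\text{ for all }t\}$$
has probability at least $1-\epsilon$.

**Cutoffs.** Fix a nondecreasing $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. On any Euclidean space let $\varphi(u)=1-\Gamma(\|u\|)$. Define $\rho_0,\rho,\psi:\mathbb R\to\mathbb R$ to vanish at $0$ and satisfy
$$\rho_0'(s)=-\delta\Big(1-\Gamma\Big(\frac s{10A}\Big)\Big),\quad\rho'(s)=-\delta\,\Gamma\Big(\frac{|s|}\delta\Big)\Big(1-\Gamma\Big(\frac s{4r}\Big)\Big),\quad\psi'(s)=2\delta\,\varphi\Big(\frac s{2\delta}\Big).$$
Thus $\rho_0\ge-20A\delta$, $\rho\ge-8r\delta$ and $|\psi|\le8\delta^2$. Also $\rho=0$ on $[-\delta,\delta]$.

The variables are $w\in\mathbb R^n$ and $\lambda=(a,x)$, with $a\in\mathbb R$ and $x=(x^1,\dots,x^T)\in(\mathbb R^d)^T$. Put $X_t=\varphi(x^t/D)\langle u_t,x^t\rangle$ and
$$\chi_t(\lambda)=\Gamma\Big(\frac a{5A}\Big)\,\Gamma\Big(\frac{X_{t-1}}{2r}\Big)\,\varphi\big(2\Gamma(X_t/r),\dots,2\Gamma(X_T/r)\big),$$
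omitting the middle factor when $t=1$. If $t>1$ and $\chi_t\ne0$, then $X_{t-1}>2r$, which forces $\chi_i=0$ for all $i<t$. So at most one $\chi_t$ is nonzero at any point.

**The losses.** With $\Omega_m=w-am/\sqrt n$, define
$$G=\frac12\Big\|w-\frac{a\mathbf 1}{\sqrt n}\Big\|^2-\frac{c_1r}{\sqrt{pn}}\sum_{t=1}^T\sum_{m\in\mathcal M}\chi_t\;\varphi\Big(\frac{\Omega_m}r\Big)\langle s_{t,m},\Omega_m\rangle,$$
$$F=\rho_0(a)+\sqrt{D^2+\|x\|^2}+\sum_{t=1}^T\rho(X_t)-\sum_{t=1}^T\sum_{m\in\mathcal M}\chi_t\,\psi(X_t)\,\varphi\Big(\frac{\Omega_m-m\circ\bar\theta_t}\delta\Big).$$

We use the following *separation property* repeatedly. If $a\ge5A$, the points $am/\sqrt n$ for $m\in\{0,1\}^n$ are at least $5r$ apart. A summand indexed by $m$ in either double sum vanishes unless $a>5A$ and $\|\Omega_m\|<2r$. For $F$, this uses $\|m\circ\bar\theta_t\|\le12\delta$ and $14\delta\le r$.

### E.2 Regularity

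**Lemma 3.** *For suitable absolute constants $c_1$ and $L_0\ge1$, every realization satisfies Assumptions 1 and 2 with $L=L_0$ and $\mu=1/2$. Moreover $\|\nabla F\|\le L_0$ and $\nabla_wG(0)=0$.*

*Proof.* Consider derivatives of order $i\in\{1,2,3\}$. Those of $\varphi$ are bounded independently of the dimension. For a map that acts separately on orthogonal blocks, each derivative is bounded by its largest norm on a block. Hence $(X_1,\dots,X_T)$ has $i$th derivative at most $CD^{1-i}$. By the chain rule, $\chi_t$ has $i$th derivative at most $Cr^{-i}$.

The linear map $(a,w)\mapsto\Omega_m$ has norm at most $\sqrt2$, and $\|s_{t,m}\|\le\sqrt{2pn}$. So each summand in the double sum of $G$, including the prefactor, has $i$th derivative at most $Cc_1r^{2-i}$. Each summand in the double sum of $F$ has $i$th derivative at most $C\delta^{2-i}$.

Within each double sum, the summands are nonzero on pairwise disjoint open sets. On the closure of one of these sets, all derivatives of the other summands vanish by continuity. So the same bounds hold for the sums.

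Choose $c_1$ so that the Hessian of the double sum in $G$ has norm at most $1/2$. Since $r\ge1$, Assumption 2 follows. The other terms of $F$ have Hessian at most $C$ and gradient at most $1+C\delta\sqrt T\le C$. Near the origin, $G$ equals its quadratic term. ∎

### E.3 The upper-level objective

**Lemma 4.** *On $\mathcal G$, we have $\tilde F(0)-\inf\tilde F\le\Delta$, and $\|\nabla\tilde F(\lambda)\|\ge\delta/2$ whenever $|X_T|<\delta$.*

*Proof.* We first show that
$$w(\lambda)=\frac{a\mathbf 1}{\sqrt n}+\sum_t\chi_t(\lambda)\theta_t.\tag{11}$$
This is clear if all $\chi_t(\lambda)$ vanish. Otherwise exactly one is nonzero, and $a>5A$. Let $w$ be the right side of (11). Then $m\circ w=am/\sqrt n+\chi_t\,m\circ\theta_t$, and $\|\theta_t\|\le9\delta/\sqrt p<r$. By separation, whenever $m_j=1$,
$$\partial_jG(\lambda,m\circ w)=\chi_t\Big(\theta_{t,j}-\frac{c_1r}{\sqrt{pn}}s_{t,m,j}\Big).$$
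Its mean given $m_j=1$ is zero. Strong convexity proves (11).

Substituting (11) and using separation again,
$$\tilde F(\lambda)=\rho_0(a)+\sqrt{D^2+\|x\|^2}+\sum_t\rho(X_t)-\sum_t\psi(X_t)\,\omega_t(\chi_t),$$
where
$$\omega_t(s)=s\,\mathbb E_m\Big[\mathbf 1_{\mathcal M}(m)\,\varphi\Big(\frac{m\circ(s\theta_t-\bar\theta_t)}\delta\Big)\Big].$$
On $[0,1]$ we have $0\le\omega_t\le1$. We also have $|\omega_t'|\le C$ there, because $\|m\circ\theta_t\|\le13\delta$ for $m\in\mathcal M$. On $\mathcal G$, $\omega_t(1)=\mathbb P(\mathcal M)\ge1/2$.

Since $\tilde F(0)=D$, the gap is at most $20A\delta+8rT\delta+8\delta^2\le44A\delta=\Delta$.

The part of $\nabla\tilde F$ that comes from differentiating the $\chi_t$ has norm at most $C\delta^2/r\le\delta/4$. There are three cases.

*Case 1: $\|x\|\ge D$.* The square root has gradient of norm at least $1/\sqrt2$. All other terms together have gradient at most $C\delta\sqrt T$, which is small by (10).

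*Case 2: $a\le10A$.* Then $\partial_a\tilde F\le-\delta+\delta/4$.

*Case 3: $\|x\|<D$ and $a>10A$.* Here $X_t=\langle u_t,x^t\rangle$ locally. If $X_t\le4r$, the derivative of $\tilde F$ along $u_t$ in block $t$ is at most
$$\rho'(X_t)-\psi'(X_t)\omega_t(\chi_t)+\frac{4r}D+\frac\delta4=\rho'(X_t)-\psi'(X_t)\omega_t(\chi_t)+\frac\delta2.\tag{12}$$
Both $\rho'$ and $-\psi'\omega_t$ are nonpositive. If some $t$ has $X_t\le4r$ and $|X_t|\ge2\delta$, then $\rho'(X_t)=-\delta$, and (12) is at most $-\delta/2$.

Otherwise each $X_t$ exceeds $4r$ or lies in $(-2\delta,2\delta)$. Take the least $t$ such that $|X_i|<2\delta$ for all $i\ge t$. It exists because $|X_T|<\delta$. Then $t=1$ or $X_{t-1}>4r$, so $\chi_t=1$. Since $\psi'(X_t)=2\delta$, (12) is again at most $-\delta/2$. ∎

### E.4 Progress of an algorithm

**Lemma 5.** *If an algorithm makes fewer than $TN_0$ exact calls, then its output satisfies $|X_T|<\delta$ with probability at least $9/10-2\epsilon$. The probability includes the hidden data.*

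*Proof.* Append calls at $(\hat\lambda,0)$ until there are exactly $TN_0$. Divide them into $T$ stages of $N_0$ calls.

Define a *simulated run* with the same masks and internal randomness. In stage $t$, it answers calls using the instance in which $u_t,\dots,u_T$ are replaced by zero. A simulated query in stage $t$ is *bad* if at least one of the following holds:

- (a) $|X_i|\ge\delta$ for some $i\ge t$, computed with the true $u_i$;
- (b) $a\ge5A$ and $\|\Omega_m-m\circ\bar\theta_t\|\le2\delta$ for some $m\in\mathcal M$.

Near a query that is not bad, the true and simulated losses agree. Indeed, $\rho(X_i)$, $\Gamma(X_i/r)$ and $\Gamma(X_i/(2r))$ vanish there for $i\ge t$. So all the $\chi_i$ agree, and they vanish for $i>t$. The terms with index $t$ in the double sum of $F$ vanish in the true instance because (b) fails. They vanish in the simulation because $\psi(0)=0$.

If no simulated query is bad, the two runs therefore coincide and the output has $|X_T|<\delta$. We now bound the probabilities of (a) and (b) in the simulated run.

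**Event (a).** A query in stage $t$ is independent of $u_i$ for $i\ge t$. Hence $\mathbb EX_i^2\le4D^2/d$. By Markov's inequality and a union bound, (a) occurs at some call with probability at most $4D^2T^2N_0/(d\delta^2)\le1/10$.

**Event (b).** Call the sequence of drawn masks *regular* if each mask has at most $2pn$ ones and each coordinate is kept at most $2pN_0$ times in each stage. By Chernoff's inequality and (10), regularity fails with probability at most
$$TN_0e^{-pn/3}+Tne^{-pN_0/3}\le\epsilon.$$
Fix a stage $t$. Condition on a regular sequence of masks, the internal randomness, and the hidden data of the earlier links.

The earlier stages do not involve link $t$. An answer in stage $t$ depends on link $t$ through at most one row $s_{t,m}$, namely the one with $a\ge5A$ and $\|\Omega_m\|\le2r$. We say that the call *reads* this row. Its support lies inside the mask drawn for that call, since $m_j=1$ and $w_j=0$ would give $\|\Omega_m\|\ge5r$.

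Fix one call of the stage, and let $I$ be the support of its drawn mask. The rows read before this call contain at most
$$2pn\cdot2pN_0\le\frac{pn}{16\beta^2}\tag{13}$$
nonzero entries with index in $I$.

Generate $\nu_t$ first, and generate each row when it is first read. Let $\mathbb Q$ be the alternative law in which the nonzero entries with index in $I$ are fair independent signs. Under $\mathbb Q$, the chosen query is independent of $(\nu_{t,j})_{j\in I}$.

The only possible $m$ in (b) is the index of the row that this query reads. It is determined by the query and supported in $I$. Each $j$ in its support with $\nu_{t,j}(w_j-a/\sqrt n)\le0$ contributes at least $64\delta^2/(pn)$ to $\|\Omega_m-m\circ\bar\theta_t\|^2$. So (b) allows at most $pn/16\le|m|/8$ such coordinates. Hoeffding's inequality gives
$$\mathbb Q(\text{b})\le e^{-9|m|/32}\le e^{-pn/8}.$$

For $\nu_t$ and the rows read before this call, the likelihood ratio of the true law to $\mathbb Q$ is
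$$\mathcal L=\prod(1+\beta\nu_{t,j}s_{t,m,j}),$$
where the product runs over the distinct entries counted in (13). Under $\mathbb Q$, each new factor has conditional second moment $1+\beta^2$. Successive conditioning and (13) give $\mathbb E_{\mathbb Q}\mathcal L^2\le e^{pn/16}$. By Cauchy–Schwarz,
$$\mathbb P(\text{b})\le\big(e^{pn/16}e^{-pn/8}\big)^{1/2}\le e^{-k/32}\le\epsilon^9.$$
A union bound over the $TN_0\le\epsilon^{-8}$ calls completes the proof. ∎

### E.5 Completion of the proof

Suppose the algorithm makes fewer than $TN_0$ exact calls. With probability at least $9/10-3\epsilon\ge3/4$, both $\mathcal G$ holds and the output has $|X_T|<\delta$. By averaging, there is a fixed realization in $\mathcal G$ on which the output has $|X_T|<\delta$ with probability at least $3/4$.

By Lemmas 3 and 4, this realization satisfies the assumptions, and
$$\mathbb E\|\nabla\tilde F(\hat\lambda)\|\ge\frac34\cdot\frac\delta2>\epsilon.$$
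Its dimensions are polynomial in $1/\epsilon$ by (10). Finally,
$$TN_0\ge\frac{\sqrt n}{128p\beta^2}\ge\frac{A^2}{Cp\sqrt n\,\delta^2}\ge\frac1C\sqrt{\frac q{pk}}\;\frac{\Delta^2}{\epsilon^4},$$
which exceeds (4) for small $c$.

For free calls, use stages of length $N_0'=\lfloor1/(64\beta^2)\rfloor\ge pN_0/2$ and take $I=\{1,\dots,n\}$ in Lemma 5. Each row has at most $2pn$ nonzero entries, so a stage reads at most $2pnN_0'\le pn/(16\beta^2)$ of them. This replaces (13), and the rest of the proof is unchanged. ∎

## F Proof of Corollary 1

The upper bound is Theorem 1 with $q=1-p$. Here we use $\epsilon\le p$ and $\ln n_\lambda\le c_2\ln(1/\epsilon)$.

Theorem 2 gives the $\Delta^2$ term of the lower bound, because an exact call can simulate a call on an instance without data noise.

For the $\Delta$ term we use Theorem 3 of Arjevani et al. (2023). It concerns $1$-smooth functions $F_0$ with initial gap at most $\Delta$, accessed through unbiased gradients of variance at most $1$. For $\epsilon\le c\sqrt\Delta$, every randomized algorithm needs $\Omega(\Delta\epsilon^{-4})$ queries in the worst case to reach $\mathbb E\|\nabla F_0\|\le\epsilon$. The dimension is polynomial in $\Delta$ and $1/\epsilon$.

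Take $F(\lambda,w)=F_0(\lambda)$ and $G=\|w\|^2/2$, with all keep rates equal to $1$. This instance lies in the class, and $\tilde F=F_0$. The larger of the two lower bounds is at least half their sum. ∎
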